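# Replay Is an Asymptotically Optimal Use of Memory in Dynamic Matrix Factorization with Side Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incrementally updated recommender must decide what to remember. We determine how much it has to remember to keep up with retraining on the whole history. We study logistic matrix factorization with drifting Gaussian embeddings, sparse weak ratings and noisy side features, in the limit of many users. The learner's state may be any string as long as $\sigma$ periods of ratings, and its computation is unrestricted. We prove that its smallest excess squared error over optimal retraining is $\zeta^{2\sigma}$ up to factors polynomial in $\sigma$, for an explicit $\zeta<1$. A buffer of the latest raw ratings, used as a preconditioner, attains this rate. Hence, as the target error tends to zero, no sketch, distilled dataset or enlarged model saves a constant fraction of that buffer. Retraining from scratch on a sliding window needs twice the memory. For two independent user groups sharing one memory, we find the optimal division. A group that produces 1% of the ratings can require 99% of the memory.

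## 1 Introduction

When preferences drift, a recommender can be retrained on its whole history or fine-tuned on the newest data. Yoo et al. [1] compared the two through generalization bounds and advised fine-tuning with occasional restarts. They also observed that performance differences between user groups persist or grow under continual updates.

Upper bounds for two particular procedures leave the underlying questions open. How much must an incremental system lose? What should it keep in order to lose less? Which users bear the loss? Answering these questions raises three challenges.

**(C1) Arbitrary encodings.** The state may contain weights, curvature estimates, synthetic data or something not yet invented.

**(C2) Large memory.** The state may be longer than many periods of data, so we cannot argue that it reveals little about each period.

**(C3) Indirect influence.** An old rating affects today's predictions through every chain of later ratings. A sharp bound must count all these chains.

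We work in a dynamic matrix factorization model with side features (§2). The number of users tends to infinity at an arbitrary fixed horizon. Our contributions are as follows.

- **Theory.** For every budget of $\sigma$ periods, we determine the optimal gap to retraining up to a polynomial in $\sigma$ (Theorem 1). This gives the memory needed for gap $\varepsilon$ with its exact leading constant as $\varepsilon\to0$.
- **Algorithm.** The optimal rate is attained by Replay As CurvaturE (RACE), which stores recent ratings verbatim. It needs half the window of retraining from scratch (Theorem 2).
- **Fairness.** For two independent groups, we determine the memory needed to keep both close to retraining. A common retention period can waste an arbitrarily large factor (Theorem 3).

## 2 Problem Definition

**Notations.** We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. For an $n\times n$ matrix $Y$, the calligraphic letter denotes $\mathcal Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$.

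| Symbol | Description |
|---|---|
| $n$, $r$ | number of users (and of items); embedding dimension |
| $d$ | expected ratings per user per period |
| $\rho$ | correlation of embeddings in consecutive periods |
| $\lambda$, $\eta$ | signal strength of ratings and of side features |
| $L=nd\log_2(n/d)$ | bits in one period of ratings, to leading order |

**Dynamic recommendation.** Stack the user and item embeddings $U_t,V_t\in\mathbb R^{n\times r}$ into $X_t\in\mathbb R^{2n\times r}$. Its entries are independent centered Gaussian processes with covariance $\Sigma_{st}=\rho^{|s-t|}$. The preference scores are $\Theta_t=U_tV_t^\top$. In period $t\ge1$ the system receives $\mathcal D_t=(Y_t,F_t)$.

- *Ratings.* Each user–item pair is rated independently with probability $d/n$. Given the embeddings, the ratings $Y_{t,ij}\in\{\pm1\}$ are independent with mean $\tanh(\kappa\Theta_{t,ij})$, where $\kappa=\sqrt{\lambda/d}$. Unrated entries are $0$.
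- *Side features.* $F_t=\sqrt\eta\,X_t+\Xi_t$, where $\Xi_t$ is fresh standard Gaussian noise.

We fix $r\ge1$, $\rho\in(0,1)$ and $\lambda,\eta>0$, all known to the learner. We let $n\to\infty$ with $\log^5n\le d=o(n)$. Positive constants $c,C$, and those hidden in $\asymp$, depend only on $(r,\rho,\lambda,\eta)$. In particular they do not depend on the horizon $t$, although $o(\cdot)$ terms may.

**Incremental learners.** An $S$-bit learner keeps a state $W_t\in\{0,1\}^S$. Both $W_t$ and its prediction $\widehat\Theta_t$ are arbitrary functions of $W_{t-1}$, $\mathcal D_t$, the time $t$ and an independent random seed.

By *retraining* we mean the best use of the whole history, $\bar\Theta_t=\mathbb E[\Theta_t\mid\mathcal D_1,\dots,\mathcal D_t]$. Unlike the pooled retraining in [1], this benchmark accounts for drift.

**Definition 1 (Gap to retraining).**
$$\mathrm{Gap}_t=\frac{\mathbb E|\widehat\Theta_t-\Theta_t|^2-\mathbb E|\bar\Theta_t-\Theta_t|^2}{n^2}=\frac{\mathbb E|\widehat\Theta_t-\bar\Theta_t|^2}{n^2}.$$

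**Problem 1.** *Input:* a budget $\sigma\ge0$. *Output:* the infimum $\mathrm{Gap}^*_t(\sigma)$ of the gap over all learners with at most $\sigma L$ bits, and a learner that comes close to it.

## 3 RACE: Replay as Curvature

We first state the memory–accuracy law (§3.1). We then give the algorithm (§3.2), the consequences for user groups (§3.3) and the cost (§3.4). Proofs are in Appendix A.

### 3.1 Incremental Updates vs. Retraining

Put
$$\gamma=\frac{\rho}{1-\rho^2},\qquad\vartheta=\frac{1+\rho^2}{1-\rho^2},\qquad b(w)=(1+2\vartheta w+w^2)^{-1/2}.$$
On $[0,\infty)$, the map $w\mapsto\eta+\lambda(1-b(w))$ is positive, bounded and strictly concave. It therefore has a unique fixed point $w$. With $b=b(w)$, its slope there is $\lambda b^3(\vartheta+w)<1$. Define $\zeta\in(0,1)$ by
$$\zeta+\frac1\zeta=2+\frac{1-\lambda b^3(\vartheta+w)}{b^2\gamma^2}.\tag{1}$$

**Theorem 1 (Optimal use of memory).** *In the model of §2, for every $\sigma\ge0$ and every integer $t\ge\sigma+2$,*
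$$\frac{c\,\zeta^{2\sigma}}{(1+\sigma)^{6}}\le\liminf_{n\to\infty}\mathrm{Gap}^*_t(\sigma)\le\limsup_{n\to\infty}\mathrm{Gap}^*_t(\sigma)\le C(1+\sigma)^3\zeta^{2\sigma}.$$
*For $\sigma\ge C$, RACE attains the upper bound. The lower bound holds even if $W_{t-1}$ is computed from all of $\mathcal D_1,\dots,\mathcal D_{t-1}$.*

At large horizons, a gap of $\varepsilon$ therefore costs
$$\frac{\log(1/\varepsilon)}{2\log(1/\zeta)}+O\Big(\log\log\frac1\varepsilon\Big)$$
periods' worth of bits, and raw ratings achieve this. The last sentence of the theorem covers restarts: the gap is already present one period after a full retraining.

**Theorem 2 (Retraining on a window).** *For $1\le m<t$, the gap of $\mathbb E[\Theta_t\mid\mathcal D_{t-m+1},\dots,\mathcal D_t]$ converges as $n\to\infty$ to a limit $\asymp\zeta^m$.*

The mechanism behind Theorem 1 is as follows. To react correctly to new evidence, a learner needs the posterior covariance of the current embeddings. Ratings of age $k$ contribute about $\zeta^{2k}n$ to its squared Frobenius norm. From a much more accurate estimate of the covariance, one can decode those ratings, youngest period first. The state must then be long enough to contain them.

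### 3.2 Update Strategy

Write $x=(x_1,\dots,x_t)$ for the embeddings of all periods, and let
$$A=\Sigma^{-1}+(\lambda+\eta)I_t,\qquad H=H^{(t)}=A\otimes I_{2n}-\kappa\bigoplus_{s\le t}\mathcal Y_s,\qquad h_s=\sqrt\eta\,F_s.$$
The matrix $H$ is block tridiagonal, with off-diagonal blocks $-\gamma I$. Lemma 4 shows that retraining asymptotically amounts to minimizing
$$J_t(x)=\tfrac12\langle x,Hx\rangle-\langle h,x\rangle.$$

**Algorithm 1 (RACE with buffer length $k$, at period $t$).** The state holds the last $k$ rating matrices and an estimate $m_{t-1}$, with $m_0=0$.

1. Let $M_t=(\lambda+\eta)I-\kappa\mathcal Y_t$.
2. Restrict $H^{(t)}$ to the periods $\max(1,t-k),\dots,t$. Let $\widetilde G_t$ be the last diagonal block of the inverse of this submatrix.
3. Set $m_t=\rho m_{t-1}+\widetilde G_t\,(h_t-\rho M_tm_{t-1})$, rounded entrywise to a multiple of $1/n$.
4. Project $m_t$ onto the ball of radius $2\sqrt{nr}$ to obtain $(\widehat U,\widehat V)$. Predict $\widehat U\widehat V^\top$.
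5. Keep $m_t$ and the last $k$ rating matrices.

The algorithm aborts, and predicts $0$ from then on, if the submatrix is singular, an entry of $m_t$ exceeds $n$ in magnitude, or a period has more than $nd+(nd)^{2/3}$ ratings.

Step 3 is a fine-tuning step. Its gradient uses only new data, and the buffer supplies the preconditioner.

### 3.3 Sharing Memory Between Groups

Consider groups $a\in\{0,1\}$ with separate taste factors, modeled as independent copies of §2. They have the same $n,r,\rho,\eta,\kappa$ and differ in activity $d_a$, so $\lambda_a=\kappa^2d_a$. Let $\zeta_a$ and $L_a$ be the corresponding quantities. Let $\pi_a=\lambda_a/(\lambda_0+\lambda_1)$ be the share of ratings produced by group $a$.

One learner, with one state, serves both groups. Its disparity in squared error differs from that of retraining by the difference of the two gaps. Let $\sigma^*(\varepsilon)$ be the infimum of those $\sigma$ for which $\sigma(L_0+L_1)$ bits suffice to make $\limsup_n\mathrm{Gap}_t\le\varepsilon$ in both groups, for every sufficiently large fixed $t$.

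**Theorem 3 (Fair retention).**

*(a) As $\varepsilon\to0$,*
$$\sigma^*(\varepsilon)=\sum_{a}\pi_a\frac{\log(1/\varepsilon)}{2\log(1/\zeta_a)}+O\Big(\log\log\frac1\varepsilon\Big).$$
*This is attained by RACE with a separate buffer length for each group.*

*(b) Fix $\pi_1\in(0,\frac12)$ and $\xi\in(0,1)$, and let $\lambda_1=1/\vartheta$. For all small enough $\eta>0$, group 1 accounts for at least a $1-\xi$ share of the sum in (a). As $\varepsilon\to0$, RACE with one common buffer length then needs at least $(1-\xi-o(1))/\pi_1$ times the optimal memory.*

Deleting everyone's data at the same age thus need not treat the groups equally. The old ratings of a less active group can stay useful for much longer.

### 3.4 Complexity Analysis

A rating matrix with at most $(1+o(1))nd$ nonzero entries can be encoded in $(1+o(1))L$ bits. The estimate $m_t$ takes $O(n\log n)=o(L)$ bits. RACE therefore uses $(k+o(1))L$ bits.

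By Lemma 2, the linear system in Step 3 has bounded condition number with high probability. It can then be solved to the rounding precision in $O((k+1)ndr\log n)$ arithmetic operations.

## 4 Related Work

**Memory in continual learning.** Knoblauch et al. [2] argue that exactly optimal continual learning requires perfect memory. Chen et al. [3] prove that worst-case PAC learners need memory linear in the number of tasks. Li et al. [4] obtain a memory–error trade-off for quadratic regularizers in two-task regression. Lanzillotta et al. [5] optimize the window length of window-based agents. Memory–sample lower bounds for arbitrary algorithms are known for static problems such as parity learning [6] and planted structures [7]. To our knowledge, no earlier result matches replay against all encodings under drift with the exact leading constant.

**Dynamic low-rank inference.** Our model is a logistic version of the collaborative Kalman filter [8], with side features added. Manoel et al. [9] analyze streaming message passing, and Wu et al. [10] study local streaming algorithms for block models. Ghasemian et al. [11] derive a detectability threshold for drifting communities, of which $1/\vartheta$ in Theorem 3 is the analogue. The matrix $H$ is related to the dynamical Bethe Hessian [12] and to linearized message passing for multi-view models [13].

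**Borrowed ideas.** Algorithm 1 is a form of moving-horizon estimation [14], and we do not claim that principle as new. The new statement is its optimality among all learners. Its stability analysis uses the decay of inverses of band matrices [15]. The final counting step of the lower bound follows the entropy bound for approximate membership [16].

## 5 Conclusion

In the model studied here, keeping up with retraining costs as many bits, to leading order, as storing the recent ratings themselves. The right retention period depends on the group through Eq. (1).

The results have four limitations. They concern squared score error rather than top-$K$ metrics. They need $\eta>0$. They take $n\to\infty$ at a fixed horizon. They model the two groups as independent. The polynomial factor in Theorem 1 also remains open.

## A Theoretical Analyses

### A.1 Conventions and Cited Results

"Whp" means with probability tending to one. We write $\operatorname{dg}(B)$ for the diagonal part of $B$, and $E_s=e_se_s^\top$.

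Call a symmetric random matrix $N$ of dimension $\Theta(n)$ *regular* if three conditions hold:

- it is a sum of independent centered symmetric matrices of norm $o(\log^{-2}n)$;
- $\|\mathbb EN^2\|=O(1)$;
- the covariance matrix of its entries has norm $o(\log^{-3}n)$.

Let $\ell_1,\dots,\ell_t$ be the creation operators on the full Fock space over $\mathbb C^t$, with vacuum $\Omega$. They satisfy $\ell_i^*\ell_j=\delta_{ij}$ and $\ell_j^*\Omega=0$. The operators $\mathsf s_j=\ell_j+\ell_j^*$ form a free semicircular family with faithful trace $\tau(\cdot)=\langle\Omega,\cdot\,\Omega\rangle$.

**Fact 1** ([17, §2.3] with [18]). If $N$ is regular, and the symmetric matrices $A_0$ and $R\succ0$ are deterministic, then whp
$$\lambda_{\max}(A_0+N)\le\lambda_{\max}\big(A_0+R^{-1}+\mathbb E[NRN]\big)+o(1).$$

**Fact 2** (strong asymptotic freeness [17, §3]). Let $N_1,\dots,N_t$ be independent and regular, with $\mathbb EN_j^2=I$. For every noncommutative polynomial $p$, the norm and normalized trace of $p(N_1,\dots,N_t)$ converge in probability to $\|p(\mathsf s)\|$ and $\tau(p(\mathsf s))$.

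**Fact 3** (Haagerup–Bożejko inequality [19, Thm. 5.3.4]). For every tensor $\psi$ of degree $p$, the polynomial $\mathsf a$ in the $\mathsf s_j$ with $\mathsf a\Omega=\psi$ satisfies $\|\mathsf a\|\le(p+1)\|\psi\|$.

**Fact 4** ([20, 21]). Let $H\succeq\alpha I$ with $\alpha>0$, and let $f$ be a smooth positive density. The squared 2-Wasserstein distance from $f$ to $\mathcal N(H^{-1}h,H^{-1})$ is at most $\alpha^{-2}\,\mathbb E_f|\nabla\log f+Hx-h|^2$.

**Signal-free ratings.** Let $Z_1,\dots,Z_t$ have independent entries, equal to $\pm1$ with probability $d/(2n)$ each and $0$ otherwise. They are independent of the embeddings and features.

Generate $Y_s$ from $Z_s$ using independent coins. With probability $|\tanh(\kappa\Theta_{s,ij})|$, replace $Z_{s,ij}$ by $|Z_{s,ij}|\operatorname{sign}\Theta_{s,ij}$. This gives $Y_s$ its correct law. Let $H^\circ$ be $H$ with $Z$ in place of $Y$. An expected fraction $O(\kappa)$ of the ratings changes, so
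$$\mathbb E|H-H^\circ|^2=o(n).\tag{2}$$

### A.2 Four Lemmas

Put $\chi=\lambda/(\lambda+\eta)<1$.

**Lemma 1.** *For each $t$ there is an entrywise nonnegative $t\times t$ matrix $B=B^{(t)}$ with*
$$cI\preceq B\preceq\Sigma,\qquad B_{tt}\le\frac1{1+\eta},\qquad B^{-1}+\lambda\operatorname{dg}(B)=A,\qquad\lambda\|B\circ\Sigma\|\le\chi.$$
*Let $B',B''$ be the trailing $m\times m$ blocks of two of these matrices, and put $N=B'\circ B''$. Then $\lambda\|N\|\le\chi$, and*
$$\big[(N^{-1}-\lambda I)^{-1}\big]_{mj}\asymp\zeta^{m-j}\qquad(1\le j\le m).$$

*Proof.* **Existence.** Consider the stationary chain on $\mathbb Z$, observed at every time in Gaussian noise of precision $w$. Its posterior precision is tridiagonal, with entries $\vartheta+w$ and $-\gamma$. Its posterior covariance is therefore $b\beta^{|i-j|}$, where $\beta+1/\beta=(\vartheta+w)/\gamma$ and $0<\beta<\rho$.

Let $B^\infty$ be the restriction of this covariance to $\{1,\dots,t\}$. Outside observations affect only the endpoints, so
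$$(B^\infty)^{-1}=\Sigma^{-1}+wI+\theta(E_1+E_t),\qquad0\le\theta\le\rho\gamma.$$

For $\mathbf w\in[\eta,w]^t$, the matrix $B=(\Sigma^{-1}+\operatorname{diag}\mathbf w)^{-1}$ satisfies $B^\infty\preceq B\preceq\Sigma$. Hence $\mathbf w\mapsto(\eta+\lambda(1-B_{ss}))_s$ maps this cube into itself. Take a fixed point, by Brouwer's theorem.

The first three displayed properties follow directly. Also, $B$ is entrywise nonnegative, because $B^{-1}$ is positive definite with nonpositive off-diagonal entries. Taking diagonals in $\Sigma-B=B\operatorname{diag}(\mathbf w)\Sigma$ gives
$$\lambda(B\circ\Sigma)\mathbf w=\mathbf w-\eta\mathbf 1\le\chi\mathbf w.\tag{3}$$
By Perron–Frobenius, $\lambda\|B\circ\Sigma\|\le\chi$.

**Boundary effects.** Let $\delta_s=B_{ss}-b\ge0$. The resolvent identity gives
$$\delta=(B\circ B^\infty)\big(\lambda\delta+\theta(e_1+e_t)\big).$$
Since $B^\infty\le\Sigma$ entrywise, (3) yields $\mathbf w^\top\delta\le\chi\,\mathbf w^\top\delta+2\theta$. So the positive semidefinite matrix $B-B^\infty$ has trace at most $C$. Its main diagonal and first off-diagonal therefore have $\ell^1$ norm at most $C$.

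**Decay.** The Schur product theorem gives $cI\preceq N\preceq(\chi/\lambda)I$. Thus $M=N^{-1}-\lambda I\succeq\eta I$.

An entrywise product of Markov covariances is a Markov covariance. So $N^{-1}$ is tridiagonal, and its entries are Lipschitz functions of the adjacent $2\times2$ diagonal blocks of $N$. From $B^{-1}B=I$ we get $B_{s,s+1}\ge\gamma B_{s+1,s+1}/(B^{-1})_{ss}\ge c$. The first off-diagonal entries of $M$ therefore lie in $[-C,-c]$.

By the previous step, $M$ is within entrywise $\ell^1$ distance $C$ of the tridiagonal Toeplitz matrix with diagonal $\alpha$ and off-diagonal $-\alpha'$, where
$$\alpha=\frac{1+\beta^4}{b^2(1-\beta^4)}-\lambda,\qquad\alpha'=\frac{\beta^2}{b^2(1-\beta^4)}.$$
Using $1/\beta-\beta=1/(b\gamma)$, Eq. (1) says exactly that $\alpha/\alpha'=\zeta+1/\zeta$. The Toeplitz determinant of order $i$ is thus $\asymp(\alpha'/\zeta)^i$.

On matrices $\succeq cI$, the function $\log\det$ is Lipschitz in nuclear norm. So the leading minors of $M$ have the same order. Cramer's rule now gives
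$$(M^{-1})_{mj}=\frac{\det M_{[1,j-1]}}{\det M}\prod_{i=j}^{m-1}|M_{i,i+1}|\asymp\zeta^{m-j}.\qquad\square$$

**Lemma 2.** *Whp the spectra of $H$ and $H^\circ$ lie in $[\eta/2,C]$.*

*Proof.* Let $B_0$ be the matrix of Lemma 1 with $\eta/4$ in place of $\eta$. Then $B_0^{-1}+\lambda\operatorname{dg}(B_0)=A-\frac{3\eta}4I$.

Condition on the embeddings. Whp all rows have norm $O(\sqrt{\log n})$, and both $U_s^\top U_{s'}/n$ and $V_s^\top V_{s'}/n$ equal $\Sigma_{ss'}I_r+o(1)$. Since $|\tanh z-z|\le|z|^3$,
$$-H=-A\otimes I+P+N+O(\log^3n/d)$$
in operator norm. Here $N$ is the centered part, which is regular, and
$$P=\bigoplus_s\frac\lambda n\begin{pmatrix}0&U_sV_s^\top\\V_sU_s^\top&0\end{pmatrix}\preceq P_+=\bigoplus_s\frac\lambda n\begin{pmatrix}U_sU_s^\top&0\\0&V_sV_s^\top\end{pmatrix}.$$

The nonzero eigenvalues of $(B_0\otimes I)P_+$ are those of two Gram matrices, each converging to $\lambda(B_0\circ\Sigma)\otimes I_r$. This limit has norm below one. So $R=(B_0^{-1}\otimes I-P)^{-1}$ is positive definite and bounded. It differs from $B_0\otimes I$ by a matrix of rank at most $2tr$.

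The entries of $N$ have variance at most $\lambda/n$. Each diagonal entry of $\mathbb E[NRN]$ in period $s$ is therefore at most $\lambda(B_0)_{ss}+O(1/n)$. The off-diagonal part has Frobenius norm at most $\lambda|R|/n=o(1)$. Fact 1 gives
$$\lambda_{\max}(-H)\le\lambda_{\max}\big(B_0^{-1}+\lambda\operatorname{dg}(B_0)-A\big)+o(1)=-\tfrac{3\eta}4+o(1).$$

Flipping the signs of the item coordinates conjugates $H$ to $2A\otimes I-H$. Hence $H\preceq2A\otimes I\preceq CI$. For $H^\circ$, repeat the argument with $P=0$. $\square$

Fix $s<t$ and put $k=t-s$. Let $G$ be the inverse of $H$ or of $H^\circ$. Let $\widetilde G$ be the inverse of the corresponding principal submatrix on periods $s+1,\dots,t$, and put $T=\gamma\widetilde G_{t,s+1}$. Block inversion gives
$$G_{ts}=TG_{ss},\qquad G_{tt}-\widetilde G_{tt}=TG_{ss}T^\top.\tag{4}$$
Both $T$ and $\widetilde G$ depend only on periods after $s$. A superscript $\circ$ marks the versions built from $H^\circ$.

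**Lemma 3.**

*(a) Each diagonal entry of $G^\circ_{tt}$ converges in probability to $B_{tt}$.*

*(b) Whp $|T^\circ|^2\le Cn\zeta^k$ and $\|T^\circ\|^2\le Ck^3\zeta^k$.*

*(c) Let $D=T^{\circ\top}(G^\circ_{tt}-\widetilde G^\circ_{tt})T^\circ$. There is a number $a\ge c\zeta^{2k}$ such that, for a user $i$ and an item $j$, conditionally on $Z_{s,ij}\ne0$, we have $D_{ij}/(\kappa Z_{s,ij})\to a$ in probability.*

*Proof.* **The limit operator.** Put $\mathsf L=\sqrt\lambda\sum_jE_j\otimes\ell_j$ and $\mathsf h=A-\mathsf L-\mathsf L^*$. Since $\mathsf L^*B\mathsf L=\lambda\operatorname{dg}(B)$,
$$\mathsf h=(1-B\mathsf L)^*B^{-1}(1-B\mathsf L).$$
The same identity with $B_0$ shows $\mathsf h\succeq3\eta/4$. Let $\mathsf g=\mathsf h^{-1}$. Applying the factorization verifies that
$$\mathsf g(e_s\otimes\Omega)=\sum_{p\ge0}(B\mathsf L)^pB\,(e_s\otimes\Omega).$$
This also holds with $s=t$, and gives $\tau(\mathsf g_{tt})=B_{tt}$.

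The degree-$p$ part of $\mathsf g_{ts}\Omega$ has squared norm
$$z_p=\lambda^p\big[(B\circ B)^{p+1}\big]_{ts}\le C\chi^p.$$
By Lemma 1, $\tau(\mathsf g_{ts}^*\mathsf g_{ts})=\sum_pz_p\asymp\zeta^k$. Apply Fact 3, with Cauchy–Schwarz for $p\le Ck$ and the geometric bound for larger $p$. This gives
$$\|\mathsf g_{ts}\|\le\sum_p(p+1)\sqrt{z_p}\le Ck^{3/2}\zeta^{k/2}.$$
Since $c\preceq\mathsf g_{ss}\preceq C$, both estimates also hold for $\mathsf t=\mathsf g_{ts}\mathsf g_{ss}^{-1}$.

**Transfer to finite $n$.** By Lemma 2, all the inverses involved are approximated in operator norm by polynomials in the matrices $\mathcal Z_j/\sqrt d$. Fact 2 now gives (b).

Each diagonal entry of such a polynomial converges in probability to its limiting trace. To see this, expand the first two moments of a diagonal entry of a monomial over closed walks. Consider a pattern of total length $p$, with $e$ distinct (period, pair) labels and $v$ non-root vertices. It contributes only if every label is used an even number of times. Its weight is then of order $n^{v-e}d^{\,e-p/2}$, with $v\le e\le p/2$.

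Only doubly traversed trees survive, and these correspond to the noncrossing pairings that define $\tau$. In the second moment the two trees share only the root, so the variance vanishes. This proves (a).

Let $Q=T^{\circ\top}T^\circ$. The same argument shows that each diagonal entry of $QG^\circ_{ss}$ converges to $\tau(\mathsf t\mathsf g_{ss}\mathsf t^*)\ge c\zeta^k$. Let $a$ be the square of this number.

**One rating.** By (4), $D=QG^\circ_{ss}Q$. The matrices $D$, $QG^\circ_{ss}$ and $G^\circ_{ss}Q$ are whp bounded in operator norm. By exchangeability, their $(i,j)$ entries are $O_P(n^{-1/2})$. This is $o_P(\kappa)$ because $d=o(n)$.

Let $G^-$ be $G^\circ_{ss}$ recomputed with $Z_{s,ij}$ set to zero. The pair $(Q,G^-)$ is independent of $Z_{s,ij}$. It has the law of $(Q,G^\circ_{ss})$ conditioned on an event of probability $1-d/n\to1$. The preceding estimates therefore hold for it too. The resolvent expansion gives
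$$D_{ij}=(QG^-Q)_{ij}+\kappa Z_{s,ij}\big[(QG^-)_{ii}(G^-Q)_{jj}+(QG^-)_{ij}(G^-Q)_{ij}\big]+O_P(\kappa^2),$$
which proves (c). $\square$

Let $\mathcal E_t$ be the event that $H^{(1)},\dots,H^{(t)}$ all have spectrum in $[\eta/2,C]$. Let $\mu_t=(U^*,V^*)$ be the last block of $H^{-1}h$. Put $q_t=1-B_{tt}\ge\eta/(1+\eta)$.

**Lemma 4.** *On $\mathcal E_t$ we can write $X_t=\mu_t+g+e$, where $\mathbb E[1_{\mathcal E_t}|e|^2]=o(n)$ and, given the data, the columns of $g$ are independent $\mathcal N(0,G_{tt})$. Moreover, in probability,*
$$|\bar\Theta_t-U^*V^{*\top}|/n\to0,$$
*and each of $U^{*\top}U^*/n$, $U^{*\top}U_t/n$, $V^{*\top}V^*/n$ and $V^{*\top}V_t/n$ converges to $q_tI_r$.*

*Proof.* Up to a constant, the log-likelihood of one period's ratings is
$$\sum_{ij}\big(\kappa Y_{ij}\Theta_{ij}-|Y_{ij}|\log\cosh\kappa\Theta_{ij}\big).$$
Its gradient in the user row $u_i$ is
$$\kappa(YV)_i-\kappa\sum_j|Y_{ij}|\tanh(\kappa\langle u_i,v_j\rangle)\,v_j.$$
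Given $u_i$, the summands are i.i.d. The subtracted term has mean $\lambda u_i+O(|u_i|^3/d)$ and variance $O(|u_i|^2/d)$. Items are symmetric.

The gradient of the log-posterior is therefore $h-Hx$ plus an error of mean square $O(tn/d)$. Fact 4 gives the decomposition.

Consequently the posterior mean of $X_t$ is $\mu_t+o_P(\sqrt n)$. The posterior cross-covariance of $U_t$ and $V_t$ has Frobenius norm $O(\sqrt n)+o_P(n)$. These two facts give the claim about $\bar\Theta_t$.

Let $g_U$ denote the user rows of $g$. By (2) and Lemma 3(a), $g_U^\top g_U/n\to B_{tt}I_r$. Also $U^{*\top}g_U/n\to0$ and $U_t^\top U_t/n\to I_r$. The limits for users follow, and items are symmetric. $\square$

The variables $|\bar\Theta_t|^2/n^2$ and $1_{\mathcal E_t}|\mu_t|^2/n$ have bounded moments of all orders. Events of vanishing probability therefore contribute $o(1)$ to their expectations. We use this below without comment.

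### A.3 Proof of Theorem 1

#### Lower bound

Write $W=W_{t-1}$. Let $\mathcal C$ collect all primitive randomness other than $Z_1,\dots,Z_{t-1}$: the seed, the embeddings, the feature noise, the coins and $Z_t$. We show that for every $K\le t-1$,
$$I(W;Z_1,\dots,Z_{t-1}\mid\mathcal C)\ge\big(K-CK^6\zeta^{-2K}\,\mathrm{Gap}_t-o(1)\big)L.\tag{5}$$

**Step 1: from scores to embeddings.** Let $\widehat X$ be the projection of
$$\frac1{nq_t}\big(\widehat\Theta_tV_t,\ \widehat\Theta_t^\top U_t\big)$$
onto the ball of radius $2\sqrt{nr}$. By Lemma 4, whp this ball contains $\mu_t$ and
$$|\widehat X-\mu_t|^2\le C|\widehat\Theta_t-\bar\Theta_t|^2/n+o(n).$$
Hence $\mathbb E[1_{\mathcal E_t}|\widehat X-\mu_t|^2]\le Cn\,\mathrm{Gap}_t+o(n)$.

**Step 2: from embeddings to covariance.** The noise $\Xi_t$ is independent of $W$ and of all other primitive variables jointly. Moreover, $\mu_t$ equals $\sqrt\eta\,G_{tt}\Xi_t$ plus a term not involving $\Xi_t$. Integrating over $\Xi_t$ alone, define
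$$\widehat G=\frac1{r\sqrt\eta}\,\mathbb E_{\Xi_t}\big[\widehat X\,\Xi_t^\top\big].$$
This is a function of $(W,\mathcal C)$. Bessel's inequality gives
$$\mathbb E_{\Xi_t}|\widehat X-\mu_t|^2\ge r\eta\,|\widehat G-G_{tt}|^2.$$

Let $\mathcal F\subseteq\mathcal E_t$ be the event that the bounds of Lemmas 2 and 3(b) hold and every period has at most $2nd$ ratings. It holds whp. By (2) and the resolvent identity,
$$\mathbb E\big[1_{\mathcal F}|\widehat G-G^\circ_{tt}|^2\big]\le Cn\,\mathrm{Gap}_t+o(n).\tag{6}$$

**Step 3: decoding one period.** Fix $s=t-k$ with $1\le k\le K$, and take $D$ and $a$ from Lemma 3. From $(W,\mathcal C,Z_{s+1},\dots,Z_{t-1})$ we can compute
$$\widehat D=T^{\circ\top}(\widehat G-\widetilde G^\circ_{tt})T^\circ,$$
setting $\widehat D=0$ if the required inverse does not exist.

Let $\nu$ count the user–item pairs with $|\widehat D_{ij}-D_{ij}|\ge\kappa a/4$. Then
$$\nu\le\frac{16\,\|T^\circ\|^4\,|\widehat G-G^\circ_{tt}|^2}{\kappa^2a^2}.$$
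Lemma 3 and (6) give
$$\mathbb E[1_{\mathcal F}\,\nu]\le nd\,\big(Ck^6\zeta^{-2k}\,\mathrm{Gap}_t+o(1)\big).$$

List the pairs with $|\widehat D_{ij}|\ge\kappa a/2$. If there are more than $nd\log(n/d)$ of them, use the empty list instead.

On $\mathcal F$, only $O(nd)$ pairs have $|D_{ij}|\ge\kappa a/4$, since $|D|^2=O(n)$. So if the list was discarded, then $\nu\ge2nd$ for large $n$. In either case, on $\mathcal F$, the number of rated pairs missing from the list is at most $\nu$ plus the number of rated pairs with $|D_{ij}|<3\kappa a/4$. The latter has expectation $o(nd)$ by Lemma 3(c).

The expected number of missing pairs is thus $f_knd$, where
$$f_k\le Ck^6\zeta^{-2k}\,\mathrm{Gap}_t+o(1).$$

**Step 4: counting bits.** A random subset of an $N$-element set with expected size at most $x\le N$ has entropy at most $x\log_2(eN/x)$. Given the list, we describe $Z_s$ in three parts:

- the rated pairs on the list cost $O(nd\log\log(n/d))=o(L)$ bits;
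- the missing pairs cost at most $f_kL+O(nd)$ bits;
- the signs cost at most $nd$ bits.

The matrix $Z_s$ has entropy $(1+o(1))L$ and is independent of $(\mathcal C,Z_{s+1},\dots,Z_{t-1})$. Therefore
$$I(W;Z_s\mid\mathcal C,Z_{s+1},\dots,Z_{t-1})\ge(1-f_k-o(1))L.$$
Summing over $k\le K$ by the chain rule proves (5).

The left side of (5) is at most $\sigma L$. Taking $K=\lceil\sigma\rceil+1$ gives the lower bound. We used only that $W$ is a function of the past data and the seed. The $o(1)$ terms do not depend on the learner.

#### Upper bound

Predicting $0$ has gap at most $r$, so we may assume that $\sigma$ exceeds a large constant. Run RACE with $k=\lceil\sigma\rceil-1$, which fits the budget by §3.4. On $\mathcal E_t$ all iterates have norm $O_P(\sqrt n)$, so whp the algorithm does not abort.

**Step 1: retraining as a stable recursion.** Let $G_j$ be the last diagonal block of $(H^{(j)})^{-1}$, and set $\mu_0=0$. Extend the minimizer of $J_{j-1}$ by $x_j=\rho\mu_{j-1}$. At this point the gradient of $J_j$ vanishes except in the last block, where it equals $-y_j$ with $y_j=h_j-\rho M_j\mu_{j-1}$. Hence
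$$\mu_j=\rho\mu_{j-1}+G_jy_j=\Phi_j\mu_{j-1}+G_jh_j,\qquad\Phi_j=\rho(I-G_jM_j).$$
This holds for every $h$, so $\Phi_j\cdots\Phi_{i+1}G_i=[(H^{(j)})^{-1}]_{ji}$.

On $\mathcal E_t$, expand the inverse as $C^{-1}\sum_p(I-H^{(j)}/C)^p$. Terms with $p<j-i$ have zero $(j,i)$ block. So, for a constant $\chi_0<1$,
$$\|\Phi_j\cdots\Phi_{i+1}\|\le C\chi_0^{\,j-i}.$$
By the same expansion and (4), the matrix $\Delta_j=G_j-\widetilde G_j$ satisfies $\|\Delta_j\|\le C\chi_0^{2k}$. It is zero for $j\le k+1$.

The error $\epsilon_j=m_j-\mu_j$ obeys
$$\epsilon_j=\Phi_j\epsilon_{j-1}+\rho\Delta_jM_j\epsilon_{j-1}-\Delta_jy_j+o(1),$$
where the last term is rounding. Unroll this recursion and take $L^2$ norms. For large $k$, the second term is absorbed into the left side. We obtain
$$\max_{j\le t}\mathbb E\big[1_{\mathcal E_t,\ \text{no abort}}\,|\epsilon_j|^2\big]\le C\max_{j\le t}\mathbb E\big[1_{\mathcal E_j}|\Delta_jy_j|^2\big]+o(1).\tag{7}$$

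**Step 2: the error of one update.** Let $j>k+1$ and put $\Lambda_j=\widetilde G_j^{-1}-G_j^{-1}$. Both terms are Schur complements, and the block containing $Y_j$ cancels in their difference. So $\Lambda_j$ depends only on ratings before period $j$, and it is bounded on $\mathcal E_{j-1}$. We have
$$\Delta_jy_j=\widetilde G_j\Lambda_jG_jy_j=\widetilde G_j\Lambda_j(\mu_j-\rho\mu_{j-1}).$$

By Lemma 4, $\mu_j$ is within $o(\sqrt n)$ in $L^2$ of the posterior mean of $X_j$ on $\mathcal E_j$. Conditional Jensen therefore gives
$$\mathbb E\big[1_{\mathcal E_j}|\Delta_jy_j|^2\big]\le C\,\mathbb E\big[1_{\mathcal E_{j-1}}|\Lambda_j(X_j-\rho\mu_{j-1})|^2\big]+o(n).$$
Now apply Lemma 4 at time $j-1$. Given the data up to then, $X_j-\rho\mu_{j-1}$ is a centered Gaussian with bounded covariance, plus an error of mean square $o(n)$. The right side is thus at most $C\,\mathbb E[1_{\mathcal E_{j-1}}|\Lambda_j|^2]+o(n)$.

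Finally, (2), (4) and Lemma 3(b) show that whp
$$|\Lambda_j|^2\le C|\Delta_j|^2\le C\|T^\circ\|^2|T^\circ|^2+o(n)\le Cnk^3\zeta^{2k}+o(n).$$
So the right side of (7) is at most $Cnk^3\zeta^{2k}+o(n)$.

By Lemma 4, whp $|\widehat\Theta_t-\bar\Theta_t|\le C\sqrt n\,|\epsilon_t|+o(n)$. Also $|\widehat\Theta_t|\le Cn$ always. Hence $\mathrm{Gap}_t\le Ck^3\zeta^{2k}+o(1)$. $\square$

### A.4 Proof of Theorem 2

By Lemma 4, the normalized squared error of retraining at horizon $t$ converges to $r(1-q_t^2)$. By stationarity, the gap of the window predictor converges to $r(q_t^2-q_m^2)$. Since $q_t+q_m\asymp1$, it suffices to show $q_t-q_m\asymp\zeta^m$.

Let $B'=B^{(m)}$, and let $B''$ be the trailing $m\times m$ block of $B^{(t)}$. Put $\delta_s=B'_{ss}-B''_{ss}$, so that $\delta_m=q_t-q_m$. Marginalizing the first $t-m$ periods gives
$$B''^{-1}-B'^{-1}=\lambda\operatorname{diag}(\delta)+\theta'E_1,\qquad\frac{\rho^2\eta}{1+\eta}\le\theta'\le\rho\gamma.$$
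The lower bound on $\theta'$ holds because period $t-m$ is observed with precision at least $\eta$. The upper bound corresponds to observing it exactly.

With $N=B'\circ B''$, the resolvent identity gives $\delta=N(\lambda\delta+\theta'e_1)$. By Lemma 1,
$$\delta_m=\theta'\big[(N^{-1}-\lambda I)^{-1}\big]_{m1}\asymp\zeta^m.\qquad\square$$

### A.5 Proof of Theorem 3

**(a)** For the upper bound, apply Theorem 1 to each group separately.

For the lower bound, let $Z^a$ denote the signal-free ratings of group $a$ before period $t$. Let $\mathcal C$ collect all other primitive randomness of both groups. The proof of (5) applies to each group without change. Since $Z^0$, $Z^1$ and $\mathcal C$ are independent,
$$\sigma(L_0+L_1)\ge I(W;Z^0,Z^1\mid\mathcal C)\ge I(W;Z^0\mid\mathcal C)+I(W;Z^1\mid\mathcal C).$$

Let $K_a$ be the largest $K$ with $CK^6\zeta_a^{-2K}\varepsilon\le1$, and take $t>\max_aK_a$. Then (5) gives
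$$I(W;Z^a\mid\mathcal C)\ge(K_a-1-o(1))L_a.$$
The claim follows because $L_a/(L_0+L_1)\to\pi_a$ and
$$K_a=\frac{\log(1/\varepsilon)}{2\log(1/\zeta_a)}-O\Big(\log\log\frac1\varepsilon\Big).$$

**(b)** The function $f(w)=1-b(w)$ is strictly concave, with $f(0)=0$ and $f'(0)=\vartheta$. The numerator in (1) is $1-\lambda f'(w)$. As $\eta\downarrow0$, the fixed point $w$ decreases to the largest root of $w=\lambda f(w)$.

For $\lambda_1=1/\vartheta$, this root is $0$ and the numerator tends to $0$. So $\zeta_1\to1$.

For $\lambda_0=\lambda_1(1-\pi_1)/\pi_1>1/\vartheta$, the root is positive and the numerator has a positive limit. So $\zeta_0$ stays bounded away from $1$.

The share of group 1 in the sum in (a) therefore tends to one as $\eta\downarrow0$.

Finally, apply Theorem 1 to the part of the RACE state that serves group 1. A common buffer length must be at least $(1-o(1))\log(1/\varepsilon)/(2\log(1/\zeta_1))$. This is at least $(1-\xi-o(1))\,\sigma^*(\varepsilon)/\pi_1$. $\square$
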